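# The Cost of Sampling Antennas Independently in GSC/MRC Outage Simulation: A Two-Thirds Law and a Critical Rice Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well importance sampling can estimate the outage probability of a receiver that combines the best $m$ of $M$ Rician branches, when the proposal draws the antennas independently. For i.i.d. branches, the answer changes abruptly at a critical Rice factor $K_c$, numerically about $4.53$. For $K<K_c$, the optimal relative second moment, in the worst case over the threshold, is of exact order $\min\{\sqrt M,m^{2/3}\}$, with constants depending only on $K$. This order is attained by hinge twisting, which twists only the part of each power gain above a common level. For $K>K_c$, there are selection ratios and thresholds at which every proposal with independent antennas has a relative variance exponential in $M$. For any mean and any nonsingular covariance, the order $\min\{\sqrt M,m^{2/3}\}$ is again optimal in the limit of vanishing threshold, with absolute constants. In that limit, universal importance sampling, partition importance sampling and approximate exponential twisting have relative variances exponential in $M$ at any fixed ratio $m/M<1$.

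## I. Introduction

A receiver using generalized selection combining with maximum ratio combining (GSC/MRC) keeps the $m$ strongest of its $M$ branches and adds their powers. Its outage probability (OP) is therefore a left-tail probability of a partial sum of order statistics. Under Rician fading, small OPs are commonly estimated by importance sampling (IS).

Ben Rached et al. [2] introduced universal importance sampling (UIS) for such sums. Ghazal, Ben Rached and Al-Naffouri [1] proposed partition importance sampling (PIS), and adapted exponential twisting (ET, or ETC for correlated channels) and cross-entropy (CE). UIS, PIS, ET and ETC have bounded relative error as the threshold vanishes with $M$ and $m$ fixed. In the independent-fading experiments of [1], ET deteriorates when $m\ll M$, and CE is the most robust method. Yet ET and CE both draw the antennas independently, as do UIS and ETC. This raises the question of how good the best sampler of that kind is.

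For full sums, the dependence on the number of terms is studied in [3], and i.i.d. twisting is known to have relative variance of order $\sqrt M$ in the large-deviation regime [4]. For $m=1$, a scalar Gaussian tilt is optimized in [5]. It is also known that a single twist can fail for non-convex large-deviation events, and that mixtures can repair it [6], [7]. General criteria on the logarithmic scale appear in [8], [9], and an information-theoretic account in [10]. The best separable proposal for a general integral satisfies the fixed-point equations underlying VEGAS [11]. To the best of our knowledge, neither the order of the optimal variance nor the fading conditions under which it is polynomial have been determined for GSC/MRC.

In this paper, we (i) propose hinge twisting (HT) and, for i.i.d. fading with $K\le K_c$, bound its relative second moment by $Cm^{2/3}$ for all $M$ and all thresholds; (ii) prove that for every $K>K_c$ there is a regime in which all product proposals have exponential relative variance; and (iii) prove matching bounds of order $\min\{\sqrt M,m^{2/3}\}$ for nonsingular correlated Rician fading at vanishing threshold.

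Section II formulates the problem and states the main result. Sections III and IV treat independent and correlated fading. Section V compares the methods, Section VI evaluates $K_c$, and Section VII concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $1\le m<M$, let $\mathbf h\sim\mathcal{CN}(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ nonsingular, and put $X_i=|h_i|^2$. With $X^{(1)}\ge\dots\ge X^{(M)}$, the outage event at threshold $\gamma>0$ is
$$\mathcal S=\Big\{H(\mathbf X):=\sum_{k=1}^mX^{(k)}\le\gamma\Big\},\qquad P=\mathbb P(\mathcal S).$$
Throughout, $\alpha=m/M$ and $\rho=m/(M-m)$.

The IS estimator with proposal density $q_{\mathbf X}$ has relative second moment
$$R=\frac1{P^2}\int_{\mathcal S}\frac{f_{\mathbf X}(\mathbf x)^2}{q_{\mathbf X}(\mathbf x)}\,d\mathbf x .$$
Its squared coefficient of variation is $R-1$. Define $R^*(M,m,\gamma)$ as the infimum of $R$ over all *product proposals* $q_{\mathbf X}=\prod_iq_i(x_i)$. The factors are arbitrary densities, which may differ and may depend on all parameters. Lower bounds on $R^*$ also cover proposals with independent complex gains, since averaging the estimator over the phases cannot increase its variance.

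In the i.i.d. case, normalize the scattering power to one, so that the Rice factor is $K=|\mu_i|^2$. Each $X_i$ then has density and CDF
$$f(x)=e^{-K-x}I_0(2\sqrt{Kx}),\qquad F(x)=\int_0^xf .$$
The behaviour of $R^*$ is governed by
$$\Lambda(x)=\frac{2f'(x)F(x)}{f(x)^2}.$$
Note that $\Lambda\le1$ everywhere exactly when $\sqrt F$ is concave.

**Proposition 1.** *There is $K_c\in[2,\infty)$ such that $\sup_x\Lambda(x)$ is less than $1$ for $K<K_c$, at most $1$ for $K=K_c$, and greater than $1$ for $K>K_c$.*

*Proof.* See Appendix A.

The main result follows. In it, $\asymp$ denotes equality up to positive factors that depend only on $K$.

**Proposition 2.** *Consider i.i.d. Rician fading with factor $K$.*

1. *If $K<K_c$, then $\sup_\gamma R^*(M,m,\gamma)\asymp\min\{\sqrt M,m^{2/3}\}$.*
2. *If $K\le K_c$, then $\sup_{M,\gamma}R^*(M,m,\gamma)\asymp m^{2/3}$.*
3. *If $K>K_c$, there are an integer $k\ge2$ and $\bar\gamma,\eta>0$ such that $R^*(km,m,m\bar\gamma)\ge e^{\eta m}$ for all large $m$.*

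*Proof.* In view of Proposition 1, the upper bounds follow from Proposition 4, and part 3 follows from Proposition 5 with $\alpha=1/k$. The lower bounds in parts 1 and 2 follow from Proposition 6. ∎

## III. Estimation Methods: Independent Fading

In this section the branches are i.i.d.

### A. Hinge Twisting

We start from the identity [12], [13]
$$H(\mathbf x)=\min_s\Big\{ms+\sum_{i=1}^M(x_i-s)_+\Big\},\tag{1}$$
where the minimum is attained at $s=x^{(m)}$. It suggests drawing the powers independently from
$$q(x)=\frac{f(x)e^{-\theta(x-t)_+}}{Z},\qquad t>0,\ \theta\ge0,$$
where $Z$ is the normalizing constant. Related piecewise tilts occur in the large-deviation theory of trimmed means [14]. The estimator is
$$\hat\ell_{\rm HT}=Z^M\exp\Big(\theta\sum_i(X_i-t)_+\Big)\mathbf 1_{\mathcal S}.$$

Let $p(y)\propto f(t+y)e^{-\theta y}$, $y\ge0$, be the density under $q$ of the excess $X-t$ given $X>t$. Denote its mean by $a$ and its variance by $\sigma^2$, and put $g=p(0)$. We choose $(t,\theta)$ so that
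$$\mathbb P_q(X>t)=\alpha,\qquad t+a=\gamma/m.\tag{2}$$

**Proposition 3.** *Let $\bar\gamma_0=\mathbb E_f[X\mid X>F^{-1}(1-\alpha)]$. If $\gamma\le m\bar\gamma_0$, then (2) has a solution.*

*Proof.* See Appendix B.

Any solution may be used. If $\gamma>m\bar\gamma_0$, we set $\theta=0$ and $t=F^{-1}(1-\alpha)$, which gives naive Monte Carlo.

Sampling from $q$ needs one inverse transform per antenna. With probability $1-\alpha$, draw from $\frac12\chi_2^2(2K)$ truncated to $[0,t]$. Otherwise, draw from $\frac1{2(1+\theta)}\chi_2^2\big(\frac{2K}{1+\theta}\big)$ truncated to $(t,\infty)$.

**Proposition 4.** *For every $K\ge0$ there is $C_K$ with the following property. For all $M$, $m$ and $\gamma$, if $\Lambda(t)\le1-\delta$ with $\delta\in[0,1]$, then*
$$R_{\rm HT}\le C_K\min\big\{m^{2/3},\sqrt{M/\delta}\big\},$$
*where $M/0=\infty$.*

*Proof.* See Appendix C.

### B. Limits of Product Proposals

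Both of our lower bounds rest on one consequence of the Gibbs variational principle. Write $\mathrm{KL}(\pi\|w)=\int\pi\log(\pi/w)$, and let $w$ be either $f$ or the constant $1$. Let $\pi$ be a bounded probability density on $\mathcal S$ whose marginals all equal $\pi_1$. Then, for every product proposal,
$$\log\int_{\mathcal S}\prod_i\frac{w(x_i)^2}{q_i(x_i)}\,d\mathbf x\ \ge\ -\mathrm{KL}(\pi\|w^{\otimes M})-M\,\mathrm{KL}(\pi_1\|w).\tag{3}$$
Indeed, Jensen's inequality under $\pi$ bounds the left side from below by the right side plus $\sum_i\mathrm{KL}(\pi_1\|q_i)\ge0$.

**Proposition 5.** *Fix $K$, a rational $\alpha\in(0,1)$ and $\bar\gamma\in(0,\bar\gamma_0)$. Let $M\to\infty$ with $m=\alpha M$ an integer and $\gamma=m\bar\gamma$, and fix a solution of (2). If*
$$2\theta>g\,(1+\rho+a^2/\sigma^2),\tag{4}$$
*then $\liminf M^{-1}\log R^*>0$.*

*Moreover, fix $K$ and any $\bar\gamma>0$. If $\Lambda(\bar\gamma)>1$, then (4) holds for all sufficiently small $\alpha$. If $\Lambda(\bar\gamma)<1$, then $R_{\rm HT}=\mathcal O(\sqrt M)$ for all sufficiently small $\alpha$.*

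*Proof.* See Appendix D.

**Remark 1.** This failure occurs although $\mathcal S$ is convex and $f_{\mathbf X}$ is log-concave. Its cause is the independence of the proposal. Appendix D also shows that a random hinge level, shared by all antennas, gives $R=\mathcal O(M^{3/2})$ along the same sequences.

## IV. Estimation Methods: Correlated Fading

At vanishing threshold, the hinge parameters become explicit. Let
$$q_0(v)=\alpha\,e^{-(v-1/\rho)_+},\qquad v\ge0.$$
Draw $V_i\sim q_0$ independently, set $|h_i|^2=\gamma V_i/M$, and give the $h_i$ independent uniform phases. We call the resulting estimator HTC. Its likelihood ratio is
$$\frac{(\gamma/m)^M}{\det\boldsymbol\Sigma}\exp\Big(\sum_i(V_i-1/\rho)_+-(\mathbf h-\boldsymbol\mu)^H\boldsymbol\Sigma^{-1}(\mathbf h-\boldsymbol\mu)\Big).$$
Formally setting $m=M$ recovers ETC [1].

**Proposition 6.** *There are absolute constants $c,C>0$ such that, for all $1\le m<M$, all $\boldsymbol\mu$ and all nonsingular $\boldsymbol\Sigma$,*
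$$c\min\{\sqrt M,m^{2/3}\}\le\lim_{\gamma\to0}R^*\le\lim_{\gamma\to0}R_{\rm HTC}\le C\min\{\sqrt M,m^{2/3}\}.$$

*Proof.* See Appendix E.

Thus the square-root cost familiar from full sums persists until $M$ is of order $m^{4/3}$. Beyond that point, additional antennas cost at most a constant factor in variance.

## V. Theoretical Comparison: A Tabular Summary

Table I lists $\lim_{\gamma\to0}R$ for each method, under the fading assumptions for which it is defined. Here $M=bm+r$ with $0\le r<m$, and $w=\log(M/m)$. The first three rows are verified at the end of Appendix E. Each of them is exponential in $M$ when $m/M<1$ is fixed.

**Table I. Relative second moments at vanishing threshold**

| Method | Product proposal | $\lim_{\gamma\to0}R$ |
|---|---|---|
| UIS [2] | Yes | $m!\,m^{M-m}$ |
| PIS [1] | No | $(m^m/m!)^{b-1}\,m^r/r!$ |
| ET, ETC [1] | Yes | at least $e^{M(\sinh w-w)-1}$ |
| Any product proposal | Yes | lower limit at least $c\min\{\sqrt M,m^{2/3}\}$ |
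| HTC | Yes | at most $C\min\{\sqrt M,m^{2/3}\}$ |

The CE method of [1] outputs a product proposal. Propositions 5 and 6 therefore apply to it, whatever the outcome of its optimization.

## VI. Numerical Evaluation

Let $K(z)$ be the Rice factor at which the series (5) in Appendix A equals one, when such a factor exists. Then $K_c=\inf_zK(z)$. Truncating the series gives the following values.

| $z$ | 3 | 3.5 | 4 | 4.5 | 5 |
|---|---|---|---|---|---|
| $K(z)$ | 5.17 | 4.64 | 4.53 | 4.58 | 4.72 |

Hence $K_c\approx4.53$, that is, about $6.6$ dB or $|\mu|\approx2.13$. This decimal value is not certified, and no proof uses it.

We report no new simulations, but Table I can be checked against [1]. For PIS with $M=8$ and $m=4$, it gives $R\to32/3$, a relative error of $0.31\%$ with $10^6$ samples. The value measured in [1] at $\gamma=0.2$ is $0.30\%$. For $M=64$ and $m=16$, the same formula gives about $7\times10^{17}$.

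## VII. Conclusion

For i.i.d. Rician branches, product proposals achieve polynomial relative variance uniformly in the array size and the threshold if and only if $K\le K_c$. In that range, their worst-case cost is of order $m^{2/3}$, and hinge twisting attains it. For correlated fading, the optimal order was determined at vanishing threshold. We did not optimize the constants. The exact transition at a fixed ratio $m/M$, and unequal or correlated branches at non-vanishing thresholds, remain open.

## Appendix A: Proof of Proposition 1

For $K=0$ we have $\Lambda\le0$. For $K>0$, put $z=2\sqrt{Kx}$, $v=z/(2K)$ and $I_n=I_n(z)$. The Neumann series of the Marcum function gives $F=e^{-K-x}\sum_{n\ge1}v^nI_n$. Also, $f'=e^{-K-x}(I_1/v-I_0)$. Therefore
$$\Lambda=\frac2{I_0^2}\Big[I_1^2-\sum_{n\ge1}\Big(\frac z{2K}\Big)^n(I_0I_n-I_1I_{n+1})\Big].\tag{5}$$

Since $I_n>I_{n+1}$, all coefficients in the sum are positive. For fixed $z$, (5) is thus continuous and strictly increasing in $K$. Its limit $2I_1^2/I_0^2$ exceeds one for large $z$. Hence the set of $K$ with $\sup\Lambda\le1$ is a bounded closed interval $[0,K_c]$.

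The first term of the sum is $I_1^2/K$, because $I_0-I_2=2I_1/z$. This gives $K_c\ge2$.

If $K<K_c$, then $\Lambda<1$ pointwise. Since $\Lambda$ is continuous on $[0,\infty)$ and negative for large $x$, its supremum is also less than one. ∎

## Appendix B: Proof of Proposition 3

We first record some facts that are also used later. The product $I_0(z)=\prod_n(1+z^2/j_{0,n}^2)$, over the positive zeros of $J_0$, shows that $f$ is log-concave and that $\beta=f'/f\ge-1$. Hence
$$e^{-y}\le\frac{f(s+y)}{f(s)}\le\min\Big\{e^{\beta(s)y},\frac{f(y)}{f(0)}\Big\}.\tag{6}$$
Also, $F(s)/f(s)=\int_0^sf(s-y)/f(s)\,dy$ increases strictly from $0$ to $\infty$.

For $s,\xi\ge0$, let $p_{s,\xi}(y)\propto f(s+y)e^{-\xi y}$ on $y\ge0$. Its hazard rate at $y$ is $p_{s+y,\xi}(0)$, which is nondecreasing in $y$. Integrate (6) against $e^{-\xi y}$, using $\int_0^\infty e^{-\xi y}f(y)/f(0)\,dy=e^{K/(1+\xi)}/(1+\xi)$. This shows that the hazard rate lies in $[e^{-K}(1+\xi),1+\xi]$ and is at least $\xi-\beta(s+y)$. In particular,
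$$\|p_{s,\xi}\|_\infty\le1+\xi,\qquad e^{-K}(1+\theta)\le g\le\frac1a\le1+\theta,\qquad\theta\le g+\beta(t).\tag{7}$$

Let $Y\sim p$. The mean residual life $a(u)=\mathbb E[Y-u\mid Y>u]$ is nonincreasing. Thus $G(u)=\mathbb E(Y-u)_+$ satisfies $G'=-G/a(u)\le-G/a$, so $G(u)\le ae^{-u/a}$. This means that $Y$ is dominated in convex order by the exponential variable with the same mean. Hence
$$\mathbb Ee^{\kappa Y}\le\frac1{1-\kappa a}\quad(-\infty<\kappa<1/a),\qquad\sigma\le a.\tag{8}$$
The same holds for every $p_{s,\xi}$, with its own mean.

The first equation of (2) is equivalent to
$$f(t)/F(t)=\rho\,g.\tag{9}$$
The left side decreases strictly from $\infty$ to $0$, while $g=p_{t,\theta}(0)$ is nondecreasing in $t$. Thus (9) has a unique solution $t(\theta)$, continuous in $\theta$. At $\theta=0$ we have $t+a=\bar\gamma_0$. As $\theta\to\infty$, (7) and (9) give $t+a\to0$. The intermediate value theorem completes the proof. ∎

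## Appendix C: Proof of Proposition 4

Here $c,C$ denote positive constants depending only on $K$, and expectations are under $q^{\otimes M}$. We use three published facts.

- **(F1)** The $j$-th smallest of $n$ independent unit exponentials is $\sum_{l\le j}E_l/(n-l+1)$, jointly in $j$, where the $E_l$ are independent unit exponentials [15]. This representation is also used in [2].
- **(F2)** There is an absolute $c_0>0$ such that every log-concave density with mean $0$ and variance $1$ is at least $c_0$ on $[-c_0,c_0]$ [16].
- **(F3)** A sum of $n$ independent variables with densities bounded by $A$ has density bounded by $A\sqrt{2/n}$ [17].

Assume first that (2) holds. Let $N=\#\{i:X_i>t\}\sim\mathrm{Bin}(M,\alpha)$ and $D=\sum_i(X_i-t)_+-ma$. If $N=m+d$ with $d\ge0$, let $B$ be the sum of the $d$ smallest positive excesses $X_i-t$. If $N=m-d$, let $B$ be the sum of the $d$ smallest positive deficits $t-X_i$. In both cases $H-\gamma=D-B$, so
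$$R_{\rm HT}=\frac{\sum_nT_n}{\mathbb E[e^{\theta D};D\le B]^2},\qquad T_n=\mathbb E[e^{2\theta D};D\le B,\ N=n].\tag{10}$$

Put
$$\vartheta=\frac\theta{1+\theta},\quad L_n=\frac1{1+\vartheta\sqrt n},\quad\omega=\frac{2\theta}g,\quad\varepsilon=\delta\alpha,\quad\Gamma=\min\{m^{2/3},\sqrt{m/\varepsilon}\}.$$
Note that $\Gamma\ge\sqrt m$. The hypothesis and (9) give $2\beta(t)\le(1-\delta)\rho g$. By (7) and $\alpha\le\rho$,
$$\omega\le2+\rho-\varepsilon.\tag{11}$$

We shall prove
$$\mathbb E[e^{\theta D};D\le0]\ge cL_m,\qquad\sum_nT_n\le CL_m\Gamma/\sqrt m.\tag{12}$$
Since $B\ge0$ and $L_m\ge1/(2\sqrt m)$, these bounds give $R_{\rm HT}\le C\Gamma$, as required. The first bound with $\theta=0$ also gives $P\ge c$ for $\gamma\ge m\bar\gamma_0$. This settles the remaining case, in which $R_{\rm HT}=1/P$.

### Step 1: The denominator

Every density satisfies $\sigma\ge1/(\sqrt{12}\|p\|_\infty)$. By (7) and (8), both $\sigma$ and $a$ are therefore comparable to $1/(1+\theta)$.

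Given $N=n\ge1$, the variable $D$ is log-concave with mean $(n-m)a$ and variance $n\sigma^2$. Take $c_1\le1/2$ small enough, depending on $K$, and let $|n-m|\le c_1\sqrt m$. By (F2), the conditional density of $D$ is at least $c_0/(\sigma\sqrt n)$ on $[-c_0\sigma\sqrt n/2,0]$. Hence
$$\mathbb E[e^{\theta D};D\le0\mid N=n]\ge c_0\int_0^{c_0/2}e^{-\theta\sigma\sqrt n\,v}\,dv\ge cL_m.$$

The law of $N$ is unimodal with mode $m$, and Chebyshev's inequality gives $\mathbb P(|N-m|\le2\sqrt m)\ge3/4$. Therefore $\mathbb P(|N-m|\le c_1\sqrt m)\ge c$. This proves the first bound in (12).

### Step 2: Two bounds on $T_n$

Let $W$ be a sum of $n$ independent variables with density $p_{s,\theta}$. For all real $y$ and all $\kappa\le\theta$,
$$\mathbb E[e^{2\theta(W-y)};W\le y]\le3L_n\,\mathbb Ee^{\kappa(W-y)}.\tag{13}$$
To see this, tilt by $e^{\kappa W}$. The summands then have density $p_{s,\xi}$ with $\xi=\theta-\kappa\ge0$. The remaining factor is the tilted expectation of $e^{(\theta+\xi)(W-y)}\mathbf 1_{\{W\le y\}}$. By (F3) and (7), it is at most
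$$\min\Big\{1,\sqrt{\frac2n}\,\frac{1+\xi}{\theta+\xi}\Big\}\le\min\Big\{1,\frac{\sqrt2}{\vartheta\sqrt n}\Big\}\le3L_n.$$

*Case $N=m+d$.* Let $\tau(y)=-\log\mathbb P(Y>y)$, so that $\tau(y)\ge gy$. Let $u$ be the $d$-th smallest excess, with $u=0$ if $d=0$. By (F1),
$$\tau(u)=\sum_{i=1}^d\frac{E_i}{m+i},\qquad gB\le\sum_{i=1}^d\frac{iE_i}{m+i}.$$
Given the $d$ smallest excesses, $H-\gamma=W-m(a-u)$, where $W$ is a sum of $m$ independent variables with density $p_{t+u,\theta}$ and mean $a(u)$.

Since $(u+a(u))'=\tau'(u)a(u)$ and $a(\cdot)$ is nonincreasing, we have $a-u\le(1-\tau(u))a(u)$. Apply (13) and (8) with $\kappa=-\zeta/a(u)$, where $\zeta\ge0$. The conditional expectation of $e^{2\theta(H-\gamma)}\mathbf 1_{\mathcal S}$ is then at most $3L_m\big(e^{\zeta(1-\tau(u))}/(1+\zeta)\big)^m$. Multiplying by $e^{2\theta B}$ and integrating over the $E_i$ gives
$$T_{m+d}\le3L_m\,\mathbb P(N=m+d)\Big(\frac{e^\zeta}{1+\zeta}\Big)^m\prod_{i=1}^d\frac{m+i}{(1+\zeta)m+(1-\omega)i}.\tag{14}$$

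*Case $N=m-d$.* The deficits have hazard rate $f(t-y)/F(t-y)\ge\rho g$. By (F1), $gB\le\sum_{i=1}^diE_i/(m+\rho i)$. Given $N$, the variable $B$ is independent of the excesses.

Apply (13) and (8) with $y=ma+B$ and $\kappa=k/a$, where $0\le k\le\theta a$ and $k<1$. With $\omega'=\omega-k/(ga)\ge0$, we obtain
$$T_{m-d}\le3L_{m-d}\,\mathbb P(N=m-d)\,\frac{e^{-km}}{(1-k)^{m-d}}\prod_{i=1}^d\frac{m+\rho i}{m+(\rho-\omega')i}.\tag{15}$$

Both bounds require positive denominators, which holds in every use below.

### Step 3: Weak twisting, $\omega\le(1+\rho)/16$

Take $\zeta=k=0$. The products in (14) and (15) have the form $\prod_i(1-x_i)^{-1}$, with $x_i=\omega i/(m+i)$ and $x_i=\omega i/(m+\rho i)$ respectively. In both cases $x_i\le x_d\le\omega/(1+\rho)\le1/16$, so each product is at most $e^{2dx_d}$.

Let $J(n)=M\int_\alpha^{n/M}\frac{n/M-y}{y(1-y)}\,dy$ be the binomial Chernoff exponent. Then
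$$J(m+d)\ge\frac{(1+\rho)d^2}{2(m+d)},\qquad J(m-d)\ge\frac{(1+\rho)d^2}{2(m+\rho d)}.$$
Consequently $T_n\le3L_{\min(n,m)}\,\mathbb P(N=n)\,e^{J(n)/4}$.

Chernoff's bound gives $\mathbb P(J(N)>v)\le2e^{-v}$, so $\mathbb Ee^{J(N)/2}\le3$. Moreover, $L_{\min(n,m)}/L_m\le1+2\sqrt{m/(n+1)}$ and $\mathbb E(N+1)^{-1}\le1/m$. The Cauchy–Schwarz inequality now gives $\sum_nT_n\le CL_m$, which implies (12).

### Step 4: Strong twisting, $\omega>(1+\rho)/16$

By (7), $\omega\le2e^K\vartheta$. Thus $\rho\le32e^K$ and $\theta a\ge\vartheta\ge e^{-K}/32$.

Put $b_0=\mathbb P(N=m)$. By Stirling's formula, $b_0$ lies within absolute constant factors of $\sqrt{(1+\rho)/m}$, so here $b_0\le C/\sqrt m$. Also,
$$\mathbb P(N=m+d)=b_0\prod_{i=1}^d\frac{m-\rho(i-1)}{m+i},\qquad\mathbb P(N=m-d)=b_0\prod_{i=1}^d\frac{m-i+1}{m+\rho i}.$$
Write $x=d/m$. We consider three ranges.

*(a) $N=m+d$.* Take $\zeta=(d+\rho)/m$. By (11), the $i$-th denominator in (14) is at least $[m-\rho(i-1)]+(d-i+\varepsilon i)$, and the bracket lies in $(0,m]$. Therefore
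$$T_{m+d}\le3e^\rho L_mb_0\Big(\frac{e^x}{1+x}\Big)^m\prod_{i=1}^d\Big(1+\frac{(1-\varepsilon)(d-i)+\varepsilon d}m\Big)^{-1}.$$
Use the concavity of the logarithm together with
$$\sum_{j=0}^{d-1}\log(1+j/m)\ge m\int_0^x\log(1+y)\,dy-\log(1+x).$$
This gives $T_{m+d}\le CL_mb_0(1+x)e^{-m\phi(x)}$, where
$$\phi(x)=(1-\varepsilon)\big[(2+x)\log(1+x)-2x\big]+\varepsilon\big[(1+x)\log(1+x)-x\big].$$
Here $\phi(0)=\phi'(0)=0$ and $\phi''(x)=(x+\varepsilon)/(1+x)^2$. Thus $\phi(x)\ge x^3/24+\varepsilon x^2/8$ on $[0,1]$, and $\phi(x)\ge x/24$ for $x\ge1$. Since
$$\sum_{d\ge0}\exp\Big(-\frac{d^3}{24m^2}-\frac{\varepsilon d^2}{8m}\Big)\le C\Gamma,\tag{16}$$
these terms sum to at most $CL_mb_0\Gamma$.

*(b) $N=m-d$ with $0<x<1$ and $x\le\theta a$.* Take $k=x$. Since $ga\le1$, we have $\omega'\le2+\rho-\varepsilon-x$. The $i$-th denominator in (15) is therefore at least $(m-(2-x)i)(1+\varepsilon i/m)$, and $m-(2-x)i\ge m(1-x)^2>0$. Also, $L_{m-d}\le L_m/(1-x)$. Hence
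$$T_{m-d}\le\frac{3L_mb_0}{1-x}\,e^{-\varepsilon d^2/(4m)}\,\frac{e^{-xm}}{(1-x)^{m-d}}\prod_{i=1}^d\frac{1-(i-1)/m}{1-(2-x)i/m}.$$
Comparing monotone sums with integrals, the logarithm of the last product is at most
$$m\int_0^x\log\frac{1-y}{1-(2-x)y}\,dy-3\log(1-x).$$
Adding this integral to $-x-(1-x)\log(1-x)$ gives
$$-x-\frac{2(1-x)\log(1-x)}{2-x}\le-\frac{x^3}6,$$
where we used $-(1-x)\log(1-x)\le x-x^2/2-x^3/6$. Consequently
$$T_{m-d}\le3L_mb_0\,(1-x)^{-4}\exp\Big(-\frac{d^3}{6m^2}-\frac{\varepsilon d^2}{4m}\Big).$$
The terms with $x\le1/2$ are summed using (16). Those with $x>1/2$ total at most $3L_mb_0m^5e^{-m/48}$.

*(c) $N=m-d$ with $\theta a<x<1$, or $N=0$.* In the first case, take $k=\theta a$. Then $\omega'=\omega/2\le1+\rho/2$, so the denominators in (15) are at least $m-i$. The product telescopes, and $m-d\le m(1-k)$. This gives
$$T_{m-d}\le3m\,e^{-km}(1-k)^{-m(1-k)}\le3m\,e^{-mk^2/2}.$$
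Directly, $T_0\le e^{-2\theta am}$. Since $\theta a\ge c$, these terms total at most $Cm^2e^{-cm}\le CL_m$.

Adding (a), (b) and (c) proves (12). ∎

## Appendix D: Proof of Proposition 5

Write $\varphi(x)=(x-t)_+$, $\iota(x)=\mathbf 1_{\{x>t\}}$ and $I=\mathrm{KL}(q\|f)=-\theta\alpha a-\log Z$.

*An upper bound on $P$.* Keeping $\theta$ fixed, let $q_s=fe^{-\theta(x-s)_+}/Z(s)$. We have $(\log Z)'(s)=\theta\,\mathbb P_{q_s}(X>s)$. By Appendix B, this is decreasing in $s$, and it equals $\theta\alpha$ at $s=t$. Thus $Z(s)e^{-\theta\alpha s}$ is maximal at $t$.

For $\mathbf x\in\mathcal S$, round $x^{(m)}$ up to a point $s$ of the grid $\{0,1/m,\dots,\lceil\gamma\rceil/m\}$. Then $ms+\sum_i(x_i-s)_+\le\gamma+1$, so
$$\prod_i\frac{f(x_i)}{q_s(x_i)}\le Z(s)^Me^{\theta(\gamma+1-ms)}\le e^{\theta-MI}.$$
The equal mixture of the $q_s^{\otimes M}$ over the grid therefore has likelihood ratio at most $(\gamma+2)e^{\theta-MI}$ on $\mathcal S$. In particular,
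$$P\le(\gamma+2)e^{\theta-MI}.\tag{17}$$
Step 1 of Appendix C does not use the hypothesis on $\Lambda$, and it gives $P\ge ce^{-MI}/\sqrt m$. This proves Remark 1.

*Two perturbations that still cause outage.* The squared distance $v_0$ from $\iota$ to the span of $1$ and $\varphi$ in $L^2(q)$ is
$$v_0=\min_y\Big\{(1-\alpha)y^2+\alpha(1-y)^2\frac{\sigma^2}{a^2+\sigma^2}\Big\}.$$
Since $q(t)=\alpha g$, we get $q(t)/v_0=g(1+\rho+a^2/\sigma^2)$.

The minimum of $\mathbb E_q\psi^2$ subject to
$$\mathbb E_q\psi=\mathbb E_q[\psi\varphi]=0,\qquad\mathbb E_q[\psi\iota]=1$$
is $1/v_0$. Bounded functions are dense in this closed affine subspace of finite codimension. By (4), we may thus choose a bounded $\psi$ in it with $\mathbb E_q\psi^2<2\theta/q(t)$. Next choose a multiple $\chi$ of $\iota-\alpha$ such that $A=\mathbb E_q[\chi\varphi]$ satisfies
$$\frac{\mathbb E_q\psi^2}{4\theta}<A<\frac1{2q(t)}.\tag{18}$$

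For small $|u|$, $\nu_u=q(1+u\psi+u^2\chi)$ is a density. Let $\Psi(s)=\alpha s+\mathbb E_{\nu_u}(X-s)_+$. Then $\Psi(t)=\alpha\bar\gamma+Au^2$, and $\Psi'(t+y)=q(t)y-u+o(u)$ uniformly for $y=\mathcal O(u)$. Hence, for small $u\ne0$ of either sign,
$$\Psi\Big(t+\frac u{q(t)}\Big)=\alpha\bar\gamma+\Big(A-\frac1{2q(t)}\Big)u^2+o(u^2)<\alpha\bar\gamma.$$
By (1) and the law of large numbers, $\nu_{\pm u}^{\otimes M}(\mathcal S)\to1$.

*The lower bound.* Apply (3) with $w=f$ to the equal mixture of $\nu_u^{\otimes M}$ and $\nu_{-u}^{\otimes M}$, each conditioned on $\mathcal S$. The marginals of the conditioned laws converge to $\nu_{\pm u}$ in $L^1$ and are eventually bounded by $2\nu_{\pm u}$. The ratios $\nu_{\pm u}/f$ are bounded, and their logarithms grow at most linearly. Convexity of KL and dominated convergence therefore give
$$\liminf\frac1M\log(P^2R^*)\ge-\tfrac12\mathrm{KL}(\nu_u\|f)-\tfrac12\mathrm{KL}(\nu_{-u}\|f)-\mathrm{KL}(\bar\nu\|f),$$
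where $\bar\nu=q(1+u^2\chi)$.

Each of these three densities satisfies $\mathrm{KL}(\nu\|f)=I-\theta Au^2+\mathrm{KL}(\nu\|q)$. Moreover, $\mathrm{KL}(\nu_{\pm u}\|q)=\frac12u^2\mathbb E_q\psi^2+\mathcal O(|u|^3)$ and $\mathrm{KL}(\bar\nu\|q)=\mathcal O(u^4)$. Together with (17), this yields
$$\liminf\frac1M\log R^*\ge\big(2\theta A-\tfrac12\mathbb E_q\psi^2\big)u^2+\mathcal O(|u|^3).$$
By (18), the right side is positive for small $u\neq0$.

*Small selection ratios.* Fix $\bar\gamma$ and let $\alpha\to0$. Then $\bar\gamma_0\to\infty$, so (2) is eventually solvable. Since $t<\bar\gamma$, (7) and (9) give $\rho(1+\theta)\ge f(\bar\gamma)/F(\bar\gamma)$. Thus $\theta\to\infty$, $a\to0$ and $t\to\bar\gamma$. If $\Lambda(\bar\gamma)<1$, Proposition 4 applies with some $\delta>0$.

For the other case, smoothness and log-concavity give $1-Cy^2\le e^{-\beta(t)y}f(t+y)/f(t)\le1$ for all $y\ge0$, uniformly for $t$ near $\bar\gamma$. Therefore
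$$\int_0^\infty y^j\,\frac{f(t+y)}{f(t)}\,e^{-\theta y}\,dy=\frac{j!\,(1+\mathcal O(\theta^{-2}))}{(\theta-\beta(t))^{j+1}},\qquad j=0,1,2.$$
It follows that $g=\theta-\beta(t)+\mathcal O(\theta^{-1})$ and $a^2/\sigma^2=1+\mathcal O(\theta^{-2})$. By (9),
$$2\theta-g\Big(1+\rho+\frac{a^2}{\sigma^2}\Big)\longrightarrow\frac{f(\bar\gamma)}{F(\bar\gamma)}\big(\Lambda(\bar\gamma)-1\big).$$
Hence (4) eventually holds if $\Lambda(\bar\gamma)>1$. ∎

## Appendix E: Proof of Proposition 6

All constants in this appendix are absolute.

### Step 1: Reduction to a polytope

Let $\Delta=\{\mathbf x\ge0:H(\mathbf x)\le M\}$. In terms of the spacings $d_j=x^{(j)}-x^{(j+1)}$, with $x^{(M+1)}=0$, we have $H=\sum_j\min(j,m)d_j$. Hence
$$|\Delta|=\frac{M^M}{m!\,m^{M-m}}=\alpha^{-M}\frac{m^m}{m!}\le\frac{\alpha^{-M}e^m}{\sqrt m}.\tag{19}$$

As $\gamma\to0$, the density of $\mathbf h$ on $\mathcal S$ is uniformly within a factor $1+o(1)$ of its positive value at the origin. The same then holds for $f_{\mathbf X}$. Rescaling the powers by $M/\gamma$ gives
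$$R^*\to R_0^*:=\inf_{q_1,\dots,q_M}\frac1{|\Delta|^2}\int_\Delta\prod_i\frac1{q_i(x_i)}\,d\mathbf x,$$
and $R_{\rm HTC}$ tends to the value of this expression at $q_i=q_0$.

For $K=0$, the equations (2) read $a=1/(1+\theta)=\rho(e^t-1)$ and $t+a=\gamma/m$. As $\gamma\to0$, the rescaled HT density thus converges to $q_0$ uniformly on $[0,M]$. Proposition 4 with $K=0$ and $\delta=1$ now gives the upper bound.

### Step 2: A test measure and its entropy

From now on $t=1/\rho$. Put $U=\frac18\min\{m^{-1/3},(m\rho)^{-1/2}\}$. Since $\rho\le m$,
$$U\le\tfrac18,\qquad\rho U\le\tfrac18,\qquad mU^3\le1,\qquad m\rho U^2\le1.\tag{20}$$

For $|u|\le U$, let $A_u$ be the set of $\mathbf x\ge0$ that have exactly $m$ coordinates above $t+u$, with total excess over $t+u$ at most $m(1-u)$. Then $A_u\subset\Delta$, and
$$|A_u|=\binom Mm(t+u)^{M-m}\frac{(m(1-u))^m}{m!}=b_0\,|\Delta|\,(1+\rho u)^{m/\rho}(1-u)^m.$$
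Here $b_0=\binom Mm\alpha^m(1-\alpha)^{M-m}\ge c\sqrt{(1+\rho)/m}$.

Draw $u$ uniformly from $[-U,U]$, and then $\mathbf X$ uniformly from $A_u$. Let $\pi$ be the density of $\mathbf X$, and write $\mathrm{Ent}$ for differential entropy. By (3) with $w=1$,
$$\log R_0^*\ge\mathrm{Ent}(\pi)+M\,\mathrm{Ent}(\pi_1)-2\log|\Delta|.\tag{21}$$

Given $\mathbf X$, the point $t+u$ lies between $X^{(m+1)}$ and $X^{(m)}$. The mean length of this interval is
$$\mathbb E\Big[\frac{t+u}{M-m+1}+\frac{1-u}{m+1}\Big]\le\frac2m.$$
Hence $\mathrm{Ent}(u\mid\mathbf X)\le\log(2/m)$. By the symmetry of $u$ and (20),
$$\mathbb E\log|A_u|\ge\log(b_0|\Delta|)-\tfrac m2\mathbb Eu^2-C.$$
The chain rule $\mathrm{Ent}(\mathbf X)=\mathrm{Ent}(u)+\mathrm{Ent}(\mathbf X\mid u)-\mathrm{Ent}(u\mid\mathbf X)$ now gives
$$\mathrm{Ent}(\pi)\ge\log|\Delta|+\log(b_0mU)-\tfrac m2\mathbb Eu^2-C.\tag{22}$$

### Step 3: The entropy of the marginal

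Let $e_m(z)=(1-z/m)^{m-1}\mathbf 1_{\{z<m\}}$. Given $u$, each coordinate has density
$$\nu_u(x)=\begin{cases}\dfrac\alpha{1+\rho u},&0\le x<t+u,\\[2mm]\dfrac\alpha{1-u}\,e_m\Big(\dfrac{x-t-u}{1-u}\Big),&x>t+u.\end{cases}$$
For $z\ge0$,
$$1-z\le e_m(z)\le1,\qquad|e_m(z)-e^{-z}|\le\frac Cm(1+z^2)e^{-z}.\tag{23}$$
The last bound follows by expanding the logarithm when $z^2\le m/4$, and from $e_m(z)\le e^{1-z}$ otherwise.

The upper part of $\nu_u$ has mass $\alpha$, and on it $X-t$ has conditional mean $1-(1-u)/(m+1)$. To obtain $\mathbb E_{\nu_u}(X-t)_+$, we add the integral of $|x-t|\nu_u(x)$ over the interval between $t$ and $t+u$. For either sign of $u$, this gives
$$\mathbb E_{\nu_u}(X-t)_+\ge\alpha\Big(1+\frac{u^2}2-(1+\rho)|u|^3-\frac2m\Big).\tag{24}$$

Next put $r_u=(\nu_u+\nu_{-u})/(2q_0)-1$. We bound it in three regions.

- For $x<t-|u|$, we have $r_u=\mathcal O(\rho^2u^2)$. This region has $q_0$-mass at most $1-\alpha$.
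- For $|x-t|\le|u|$, (23) gives $r_u=\mathcal O((1+\rho)|u|)$. This region has mass at most $2\alpha|u|$.
- For $y=x-t>|u|$, replacing $e_m(z)$ by $e^{-z}$ turns $\nu_u/q_0$ into $(1-u)^{-1}e^{-u(y-1)/(1-u)}$. This equals $1$ at $u=0$, and its second derivative in $u$ is $\mathcal O((1+y^2)e^{y/7})$ for $|u|\le1/8$. With (23), we get $|r_u|\le C(u^2+1/m)(1+y^2)e^{y/7}$.

KL is at most the $\chi^2$ divergence, which is convex. By (20),
$$M\,\mathrm{KL}(\pi_1\|q_0)\le M\,\mathbb E\!\int r_u^2\,q_0\le Cm\big[\rho^3U^4+(1+\rho)^2U^3+(U^2+1/m)^2\big]\le C.$$

Now $\mathrm{Ent}(\pi_1)=-\log\alpha+\mathbb E_{\pi_1}(X-t)_+-\mathrm{KL}(\pi_1\|q_0)$. Using (19), (20) and (24),
$$M\,\mathrm{Ent}(\pi_1)\ge\log|\Delta|+\tfrac12\log m+\tfrac m2\mathbb Eu^2-C.\tag{25}$$

When (22) and (25) are inserted into (21), the terms in $\mathbb Eu^2$ cancel. We conclude that
$$R_0^*\ge c\,b_0m^{3/2}U\ge c\,m\sqrt{1+\rho}\;U\ge c\min\{m^{2/3},\sqrt M\},$$
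since $m(1+\rho)/\rho=M$. ∎

### Verification of Table I

For UIS and PIS, $R$ is the probability of the enclosing event divided by $P$ [1], so its limit is a ratio of volumes. After rescaling, the enclosing sets have volumes $M^M$ and $M^M/(r!(m!)^b)$. Equation (19) then gives the first two rows.

For ET and ETC, the limit is $|\Delta|^{-2}\int_\Delta e^{\sum_ix_i}\,d\mathbf x$. Under the uniform law on $\Delta$, the variables $\min(j,m)d_j$ are uniform on a simplex, and each has mean $M/(M+1)$. Hence
$$\mathbb E\sum_iX_i=\frac M{M+1}\sum_{j=1}^M\frac j{\min(j,m)}\ge\frac{M^2}{2m}+\frac m2-1.$$
Jensen's inequality and (19) give the third row.

## References

[1] M. Ghazal, N. Ben Rached, and T. Al-Naffouri, "Rare-event simulation of outage probability in GSC/MRC systems under Rician fading," arXiv:2511.18419, 2025.

[2] N. Ben Rached, Z. Botev, A. Kammoun, M.-S. Alouini, and R. Tempone, "On the sum of order statistics and applications to wireless communication systems performances," *IEEE Trans. Wireless Commun.*, vol. 17, no. 11, pp. 7801–7813, 2018.

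[3] N. Ben Rached, A.-L. Haji-Ali, G. Rubino, and R. Tempone, "Efficient importance sampling for large sums of independent and identically distributed random variables," *Stat. Comput.*, vol. 31, art. 79, 2021.

[4] J. Blanchet, K. Leder, and P. Glynn, "Efficient simulation of light-tailed sums: An old-folk song sung to a faster new tune," in *Monte Carlo and Quasi-Monte Carlo Methods 2008*, Springer, 2009.

[5] Y. Shen, "Certified outage dimensioning of fluid antenna receivers: Required SNR, aperture, and port count," arXiv:2610.13094, 2026.

[6] J. S. Sadowsky and J. A. Bucklew, "On large deviations theory and asymptotically efficient Monte Carlo estimation," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[7] P. Glasserman and Y. Wang, "Counterexamples in importance sampling for large deviations probabilities," *Ann. Appl. Probab.*, vol. 7, 1997.

[8] A. B. Dieker and M. Mandjes, "On asymptotically efficient simulation of large deviation probabilities," *Adv. Appl. Probab.*, vol. 37, no. 2, pp. 539–552, 2005.

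[9] A. Guyader and H. Touchette, "Efficient large deviation estimation based on importance sampling," arXiv:2003.05274, 2020.

[10] A. Balsubramani, "An information identity reveals the geometry of deviation events," arXiv:2609.38159, 2026.

[11] G. P. Lepage, "A new algorithm for adaptive multidimensional integration," *J. Comput. Phys.*, vol. 27, 1978.

[12] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time," *Inf. Process. Lett.*, vol. 85, 2003.

[13] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[14] P. Groeneboom, J. Oosterhoff, and F. H. Ruymgaart, "Large deviation theorems for empirical probability measures," *Ann. Probab.*, vol. 7, 1979.

[15] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, 1953.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007, Sec. 5.

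[17] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, vol. 199, 2014.
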